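# Stretched-exponential stagnation of deterministic matrix-free methods for systems with inexact residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study derivative-free methods for systems of $n$ equations whose residuals are known to a relative accuracy $q$, with worst-case errors. We prove that every deterministic method keeping $M\ge n$ bits between evaluations can be prevented from halving the residual at its first $2^d$ points, where $d=\lfloor c\,q\,(n^2/M)^{1/9}/\log n\rfloor\ge1$ and $c>0$ is an absolute constant. This happens on an affine system with an orthogonal Jacobian. For $q\le 1/2$, a rank-one method with $O(n^2\log n)$ bits halves the residual of every such system in $O(n)$ evaluations. Hence, for fixed $q\le1/2$, the storage needed for a polynomial deterministic guarantee is $n^2$ up to logarithmic factors, and $n^{2-\delta}$ bits, $0<\delta\le1$, force $\exp(n^{\delta/9-o(1)})$ evaluations. For methods that never revisit a point, the lower bound also holds with exact evaluations of a smooth nonlinear mapping, whose derivatives we do not bound. The proof rests on a Dvoretzky-type theorem for functions that are Lipschitz in the spectral norm.

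**Keywords:** nonlinear systems of equations, derivative-free methods, limited memory, lower complexity bounds, concentration of measure.

**AMS Subject Classification:** 65H10, 65Y20, 68Q17, 90C56.

## 1 Introduction

Consider the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$, the set $\Omega$ is convex, and only residuals are available. Quasi-Newton methods for (1) may maintain a full matrix [11]. Spectral residual methods [10], like restarted and limited-memory schemes, keep a few vectors and are therefore preferred when $n$ is large.

Morini, Porcelli and Toint [15] treat both kinds of steps in one framework, PAND, which is defined for any continuous $F$. They prove that spectral residual steps reach a solution under definiteness or strong diagonal dominance conditions on the Jacobian. In their experiments these steps are cheaper than Broyden steps, but fail more often. This raises a question that concerns no particular step or linesearch: can a derivative-free method be robust on all well-conditioned systems without storing a matrix?

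We give a negative answer for deterministic methods, when robustness means tolerating a deviation of relative size $q$ from an affine residual. The deviations are worst-case, and may differ between two evaluations at the same point. For fixed $q\le 1/2$, $0<\delta\le1$ and orthogonal Jacobians, the cost of halving the residual is as follows.

| Bits kept between evaluations | Evaluations | Source |
|---|---|---|
| $O(n^2\log n)$ | $O(n)$ suffice | Proposition 2.1 |
| $o(n^2/\log^{18}n)$ | no polynomial bound | Corollary 5.3 |
| $n^{2-\delta}$ | at least $\exp(n^{\delta/9-o(1)})$ | Theorem 5.2 |

The lower bounds place no restriction on the points that a method evaluates, on what it stores, or on its arithmetic.

Earlier obstructions are of a different kind. The Faber–Manteuffel theorem [8] concerns optimal short recurrences in Krylov spaces. Dereziński, Epperly and Meyer [6] show that all transpose-free methods, even randomized ones, need $n/2$ products to halve the residual of an orthogonal system. Their bound does not involve storage.

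Trade-offs between storage and oracle calls are known for convex minimization and feasibility. They start with Marsden, Sharan, Sidford and Valiant [12] and include [3, 13, 21]; the oracle in [3] is also allowed to depend on the iteration. Subgradient steps solve those problems to accuracy $\epsilon$ with $O(\epsilon^{-2})$ calls and nearly linear storage. Superpolynomial gaps there, such as the exponential ones of Yu and Blanchard [21], therefore require very high accuracy. Raz's exponential gap for parity learning [18] concerns random samples, which the algorithm cannot choose. In our result the accuracy is $1/2$, the condition number is one, and the points are chosen freely.

The proof has two parts. First we construct systems on which an idealized method that remembers a small *subspace* makes no progress. Then we show that small errors can force an arbitrary $M$-bit memory to behave like such a subspace. Each doubling of the number of evaluations uses only a small additive amount of the error allowance, and this produces the factor $2^d$.

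Section 2 sets out the model and the method with full storage. The hard systems are built in Section 3, and the probabilistic tools in Section 4. Section 5 proves the lower bound and its consequences. Open questions are collected in Section 6.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\log$ for the natural logarithm. Constants in $O(\cdot)$ are absolute. Lipschitz constants of functions of matrices always refer to the spectral norm.

A *frame* is a matrix with orthonormal columns, possibly with no columns. A *Gaussian matrix* has $n$ rows and independent $N(0,1/n)$ entries. Given a Lipschitz function $f$ on $\mathbb R^{n\times m}$, an $m\times l$ frame $V$ and $X\in\mathbb R^{n\times l}$, let

$$f[V,X]=\mathbb E\, f\big(XV^T+G(I-VV^T)\big), \tag{2}$$

where $G$ is Gaussian. This is the Gaussian mean of $f(U)$ given $UV=X$. If $f$ is 1-Lipschitz, so is $\varphi=f[V,\cdot\,]$. Moreover, for every frame $R$ with $l$ rows,

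$$\varphi[R,XR]=f[VR,XR]. \tag{3}$$

## 2 Preliminaries

We use the storage model of [3, 12]. A *deterministic method with $M$ bits* consists of a state $\sigma_0\in\Sigma=\{0,1\}^M$ and arbitrary maps $\chi_t:\Sigma\to\mathbb R^n$ and $\psi_t:\Sigma\times\mathbb R^n\to\Sigma$, $t\ge0$. It runs according to

$$x_t=\chi_t(\sigma_t),\qquad \sigma_{t+1}=\psi_t(\sigma_t,r_t),$$

where $r_t$ is the residual returned at $x_t$. Its output after $t$ evaluations is $x_t$. Linesearch trials and finite-difference points count among the $x_t$. Work and workspace between evaluations are free.

With words of $w$ bits, a method keeping $m$ vectors and $O(mn)$ scalars has $M=O(mnw)$. This includes the spectral residual version of PAND. It also includes the Broyden version tested in [15], whose matrix is reset every 30 iterations and is thus determined by 60 vectors.

**Assumption 2.1** *There are an orthogonal matrix $A$, a unit vector $x^*$ and $q\in(0,1)$ such that, for all $t$,*

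$$\|r_t-A(x_t-x^*)\|\le q\,\|x_t-x^*\|. \tag{4}$$

Condition (4) describes the affine mapping $F(x)=A(x-x^*)$ evaluated with relative error $q$. As in the theory of inexact Krylov methods [20], the error may change at each call. The condition also holds for exact evaluations of any nonlinear $F$ satisfying

$$\|F(x)-A(x-x^*)\|\le q\,\|x-x^*\|\quad\text{for all }x. \tag{5}$$

The task is to find $x$ with $\|x-x^*\|\le1/2$, that is, to halve the affine residual at the origin. The set $\Omega$ may be any convex set containing the ball of radius 25 about the origin. The algorithm below stays in this ball, while the lower bound also allows infeasible evaluations.

The algorithm stores an affine model $x\mapsto W_t\binom{x}{1}$. It evaluates the residual at a safeguarded zero of the model and makes a rank-one correction.

> **Algorithm 2.1: A method with full storage**
>
> Set $K=400(n+1)$, $W_0=0\in\mathbb R^{n\times(n+1)}$ and $s_0=0\in\mathbb R^{n+1}$.
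>
> For $t=0,\dots,K-1$ do
>
> 1. Choose a unit vector $z_t=(w_t,\tau_t)$ with $W_tz_t=0$ and $\tau_t\ge0$.
> 2. Obtain $r_t$ at $x_t=w_t/\max\{\tau_t,1/25\}$. If $r_t=0$, return $x_t$.
> 3. Set $W_{t+1}=W_t+r_tz_t^T/\|r_t\|$ and $s_{t+1}=s_t+z_t$, rounding all entries to the nearest multiple of $1/(K(n+1))$.
>
> Return $w/\tau$, where $s_K=(w,\tau)$.

Its analysis is the classical perceptron argument [17] in homogeneous coordinates. We include it to show that the obstruction in Section 5 is due to storage.

**Proposition 2.1** *Let Assumption 2.1 hold with $q\le1/2$. Then Algorithm 2.1 uses $O(n^2\log n)$ bits and returns $x$ with $\|x-x^*\|\le1/2$.*

**Proof.** The stored entries are $O(K)$, which gives the storage bound. If $r_t=0$, then $x_t=x^*$ by (4). Otherwise let $u_t=r_t/\|r_t\|$.

Each rounding error has Frobenius norm at most $1/K$. Since $W_tz_t=0$, we have $\|W_{t+1}\|_F\le(\|W_t\|_F^2+1)^{1/2}+1/K$. Hence

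$$\Big\|\sum_t u_tz_t^T\Big\|_F\le\sqrt K+2\le1.1\sqrt K .$$

Let $W^*=A(I,-x^*)$ and $a_t=\|W^*z_t\|=\|w_t-\tau_tx^*\|$. By (4), the angle between $u_t$ and $A(x_t-x^*)$ is at most $\pi/6$. The safeguard changes $\tau_t$ by at most $1/25$, so

$$u_t^TW^*z_t\ge\tfrac{\sqrt3}{2}a_t-\tfrac2{25}.$$

Summing and using $\|W^*\|_F=\sqrt{n+1}$, we find that the mean of the $a_t$ is at most $(2/\sqrt3)(0.055+0.08)<0.156$. Also $1\le\|w_t\|+\tau_t\le a_t+2\tau_t$. Allowing for rounding, we obtain $\|w-\tau x^*\|\le0.16K$ and $\tau\ge0.41K$. □

## 3 The hard systems

Fix integers $L\ge2$ and $\nu\ge1$, and let $D=L\nu\le n$. Let $Q$ be the orthogonal matrix that cyclically permutes the $L$ blocks of $\mathbb R^D=(\mathbb R^\nu)^L$. Given a unit vector $b\in\mathbb R^n$, we associate with each $n\times D$ frame $U$ the system

$$A_Ux-b=0,\qquad A_U=I+U(Q-I)U^T. \tag{6}$$

The matrix $A_U$ is orthogonal, $A_U^L=I$, and

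$$\|A_U-A_{U'}\|\le4\|U-U'\|. \tag{7}$$

A long cyclic shift is the standard example on which Krylov methods stagnate [16]. We now show that, on small subspaces, the short shift $Q$ can imitate an infinite one.

Let $\mathcal H$ be the real Hilbert space of square-integrable functions on the unit circle with real Fourier coefficients, normalized so that $\|1\|=1$. Let $\mathcal H_+$ be the closed span of $1,z,z^2,\dots$. Let $\Gamma$ be multiplication by the $L$-th root of unity nearest to $z$. This is an orthogonal operator on $\mathcal H$ with

$$\Gamma^L=I,\qquad \|\Gamma g-zg\|\le(\pi/L)\|g\|. \tag{8}$$

Write $\langle\mathcal K\rangle$ for the smallest $\Gamma$-invariant subspace containing $\mathcal K$. An *embedding* is a linear isometry $J$ from an invariant subspace into $\mathbb R^D$ such that $J\Gamma=QJ$.

If $\dim\mathcal K\le\nu$, every embedding $J$ of an invariant subspace $\mathcal W\subset\langle\mathcal K\rangle$ extends to $\langle\mathcal K\rangle$. Indeed, each $L$-th root of unity has multiplicity $\nu$ for $Q$, and at most $\nu$ for $\Gamma$ on $\langle\mathcal K\rangle$. Its multiplicity on $\langle\mathcal K\rangle\ominus\mathcal W$ is therefore at most that on $\mathbb R^D\ominus J\mathcal W$. The real canonical form of orthogonal matrices provides the extension.

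In particular $\langle1\rangle$ has an embedding. Fix one, and let $e$ be the image of $1$. We call a subspace of $\mathbb R^D$ *safe* if it equals $J\mathcal K$, where $1\in\mathcal K\subset\mathcal H_+$ and $J$ is an embedding of $\langle\mathcal K\rangle$ with $J1=e$.

**Lemma 3.1**

*(i) The span of $e$ is safe. A subspace of a safe subspace is safe if it contains $e$.*

*(ii) Let $S$ be safe, $\dim S<\nu$ and $c\in S$. Then there is $c'\perp e$ such that $\|c'-Qc\|\le(\pi/L)\|c\|$ and $S+\operatorname{span}(c')$ is safe.*

**Proof.** Part (i) follows by restricting $J$. For (ii), write $S=J\mathcal K$ and $c=Jg$. The function $zg$ lies in $\mathcal H_+$ and is orthogonal to $1$. Extend $J$ to $\langle\mathcal K+\operatorname{span}(zg)\rangle$, put $c'=J(zg)$, and use (8). □

Next, fix a deterministic method. We measure the error needed to drive it from one state to another. Let $\sigma,\sigma'\in\Sigma$, let $x=\chi_t(\sigma)$, and let $U$ be an $n\times D$ frame. Define $\delta_t(\sigma,\sigma';U)$ as the infimum of those $\epsilon\in[0,1]$ for which some $y$ satisfies

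$$y\perp b,\qquad\|y-A_Ux\|\le\epsilon\|x\|,\qquad\psi_t(\sigma,y-b)=\sigma'. \tag{9}$$

If there is no such $\epsilon$, the value is 1. By (7), $\delta_t/4$ is 1-Lipschitz on frames. Extend it to a 1-Lipschitz function on $\mathbb R^{n\times D}$ by

$$\rho_t(\sigma,\sigma';U)=\min_{U'\text{ a frame}}\big\{\tfrac14\delta_t(\sigma,\sigma';U')+\|U-U'\|\big\}.$$

For $s<t$ let

$$\rho_{s,t}(\sigma,\sigma';U)=\min\ \max_{s\le i<t}\rho_i(\sigma_i,\sigma_{i+1};U),$$

where the minimum is over all sequences of states with $\sigma_s=\sigma$ and $\sigma_t=\sigma'$. These functions are 1-Lipschitz in $U$. For $s<s'<t$ they satisfy

$$\rho_{s,t}(\sigma,\sigma'';U)\le\max\{\rho_{s,s'}(\sigma,\sigma';U),\ \rho_{s',t}(\sigma',\sigma'';U)\}. \tag{10}$$

**Lemma 3.2** *Suppose that $\rho_{0,T}(\sigma_0,\sigma;U)<q/8$ for some state $\sigma$ and frame $U$. Then there are responses $r_t$ such that, for all $t<T$,*

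$$\|r_t-(A_Ux_t-b)\|\le\frac q{\sqrt3}\|A_Ux_t-b\|,\qquad\|A_Ux_t-b\|\ge\sqrt{1-q^2/4},\qquad\|r_t\|\ge1. \tag{11}$$

**Proof.** Along a minimizing sequence of states, (9) holds with $\epsilon=q/2$ for suitable vectors $y_t$. The responses $r_t=y_t-b$ make the method follow this sequence, and $\|r_t\|\ge1$ because $y_t\perp b$. Moreover $|b^TA_Ux_t|\le\epsilon\|x_t\|$, so

$$\|A_Ux_t-b\|^2\ge\|x_t\|^2-2\epsilon\|x_t\|+1\ge(1-\epsilon^2)\max\{1,\|x_t\|^2\}.$$

Since $\epsilon/\sqrt{1-\epsilon^2}\le q/\sqrt3$, the other two inequalities follow. □

## 4 Concentration analysis

The results of this section concern arbitrary Lipschitz functions of a Gaussian matrix. Informally, they are the following.

- An unusually small value is explained by the action of the matrix on $k$ directions, except with probability exponentially small in $kn$.
- The number of directions can be halved simultaneously for a very large family of functions.
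- A single function is nearly constant over all rotations of the columns.

**Assumption 4.1** *The parameters $\theta\in(0,1/2]$ and $\lambda=\theta^4n$ satisfy $24D\log(3/\theta)\le\lambda$.*

In particular, $n^{-1/2}\le\sqrt{D/n}\le\theta^2/6$. We use four standard facts, in which $X$ is a Gaussian matrix with at most $D$ columns. See [5] for (G1) and (G2), and [4] for (G3).

**(G1)** We have $\mathbb E\|X\|\le2$. Every 1-Lipschitz function of $X$ has variance at most $1/n$.

**(G2)** For a fixed frame $Z$ with $n$ rows and at most $D$ columns, let $\bar X$ be the polar factor of $(I-ZZ^T)X$. Then $(Z,\bar X)$ is almost surely a frame, and $\mathbb E\|X-\bar X\|=O(\sqrt{D/n})=O(\theta)$. This follows from the bounds on the extreme singular values of Gaussian matrices.

**(G3)** For Lipschitz functions $g$ and $h$,

$$\operatorname{Cov}(h(X),g(X))=\frac1n\int_0^1\mathbb E\big\langle\nabla h(X),\nabla g(tX+\sqrt{1-t^2}X')\big\rangle\,dt,$$

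where $X'$ is an independent copy of $X$. Thus $|\operatorname{Cov}(h,g)|\le\mathbb E\|\nabla h\|/n$ when $g$ is 1-Lipschitz.

**(G4)** Any subset of the unit ball of a normed space of dimension $p$ contains an $\epsilon$-net of itself with at most $(1+2/\epsilon)^p$ points.

### 4.1 Analysis of a single function

The subspace in the next proof is chosen by the maximal-density principle used for sunflowers [1] and in lifting theorems [9]. Comparing a measure with the Gaussian through the gradient of its log-density is in the spirit of [7].

**Lemma 4.1** *Let Assumption 4.1 hold. Let $X$ be an $n\times m$ Gaussian matrix with $m\le D$, let $f$ be 1-Lipschitz, and let $k\ge0$ be an integer. With probability at least $1-e^{-(k+1)\lambda}$, there is a frame $R$ with at most $k$ columns such that*

$$f[R,XR]\le f(X)+20\theta. \tag{12}$$

**Proof.** Let $\mathcal Y$ be the open set of matrices for which (12) fails for every such $R$. Suppose that $\mu=\mathbb P(X\in\mathcal Y)>e^{-(k+1)\lambda}$.

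*Choice of a subspace.* Write $X=aY+\theta N$, where $Y$ and $N$ are independent Gaussian matrices and $a=\sqrt{1-\theta^2}$. For a subspace $S\subset\mathbb R^m$ with orthogonal projector $\Pi_S$, let $\mathcal F_S$ be the $\sigma$-field generated by $Y$ and $N\Pi_S$. Set

$$u_S=\mathbb P(X\in\mathcal Y\mid\mathcal F_S),\qquad\zeta(S)=\mathbb E\,u_S^2 .$$

Then $\mu^2\le\zeta(S)\le\mu$. Starting from $S=\{0\}$, add a direction as long as this multiplies $\zeta$ by more than $e^\lambda$. At most $k$ additions are possible. We obtain a nonrandom $S$ with $\dim S\le k$ and

$$\zeta(S+\operatorname{span}(v))\le e^\lambda\zeta(S)\quad\text{for all unit }v\perp S. \tag{13}$$

Let $R$ be a frame with range $S$, and put $\Pi^\perp=I-\Pi_S$. Let $\tilde{\mathbb E}$ denote expectation under the probability density $u_S\mathbf 1_{\mathcal Y}(X)/\zeta(S)$. On $\mathcal F_S$ this density reduces to $u_S^2/\zeta(S)$. The new measure is carried by $\{X\in\mathcal Y\}$, so

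$$\tilde{\mathbb E}\big(f[R,XR]-f(X)\big)>20\theta. \tag{14}$$

*Bounds on the noise.* Let $v\perp S$ be a fixed unit vector, and let $w\in\mathbb R^n$ be an $\mathcal F_S$-measurable unit vector. Under the original measure, $Nv$ is independent of $\mathcal F_S$. The Cauchy–Schwarz inequality and (13) give, for $s>0$,

$$\tilde{\mathbb E}\,e^{s\,w^TNv}=\frac{\mathbb E\big(u_{S+\operatorname{span}(v)}\;u_S\,e^{s\,w^TNv}\big)}{\zeta(S)}\le e^{\lambda/2+s^2/n}. \tag{15}$$

Let $H=\tilde{\mathbb E}(N\Pi^\perp\mid\mathcal F_S)$. Choosing $w$ along $Hv$ and applying Jensen's inequality, we get $\tilde{\mathbb E}\,e^{s\|Hv\|}\le e^{\lambda/2+s^2/n}$. The unit sphere of $S^\perp$ has a $1/2$-net with at most $5^m\le e^{\lambda/2}$ points. With $s=\theta^2n$, it follows that

$$\tilde{\mathbb E}\|H\|\le2(\lambda+s^2/n)/s=4\theta^2. \tag{16}$$

Similarly, using (15) with $s=n$ and $1/2$-nets for both $v$ and $w$,

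$$\tilde{\mathbb E}\|N\Pi^\perp\|\le4(\lambda+n\log5+n)/n\le11. \tag{17}$$

*Comparison with the Gaussian measure.* Put $y=X\Pi_S$ and $\xi=Y\Pi^\perp$. These are independent under the original measure, and $X=y+a\xi+\theta N\Pi^\perp$. Thus $u_S$ is a function of $(y,\xi)$ that is smooth in $\xi$. Differentiating the Gaussian density gives

$$\nabla_\xi u_S=\frac{an}{\theta}\,\mathbb E\big(N\Pi^\perp\mathbf 1_{\mathcal Y}(X)\mid\mathcal F_S\big)=\frac{an}\theta\,u_SH .$$

Let $g(y,\xi)=f(y+a\xi)$, and let $\bar g(y)$ be its Gaussian mean over $\xi$. For each $y$, apply (G3) to $g$ and $h=u_S^2$. Averaging over $y$ and dividing by $\zeta(S)$, we obtain from (16) that

$$\big|\tilde{\mathbb E}\big(g(y,\xi)-\bar g(y)\big)\big|\le\frac2\theta\,\tilde{\mathbb E}\|H\|\le8\theta .$$

By (17), $\tilde{\mathbb E}|f(X)-g(y,\xi)|\le11\theta$. By (G1), $|f[R,XR]-\bar g(y)|\le2(1-a)\le\theta$. These three bounds contradict (14). □

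### 4.2 Analysis of a family of functions

Let $m,m'\le D$, and let $\mathcal L$ be a finite family of 1-Lipschitz functions on $\mathbb R^{n\times m'}$. Let $\mathcal V$ be a nonempty set of frames with $m'$ rows that is *hereditary*: $VR\in\mathcal V$ whenever $V\in\mathcal V$ and $R$ is a frame of compatible size. For $X\in\mathbb R^{n\times m}$ define

$$h_r(X)=\inf f[V,XB]. \tag{18}$$

The infimum is over $f\in\mathcal L$, $V\in\mathcal V$ with $l\le r$ columns, and $m\times l$ frames $B$. Each $h_r$ is 1-Lipschitz.

**Lemma 4.2** *Let Assumption 4.1 hold, let $r\ge1$, and suppose that $\log|\mathcal L|\le r\lambda/8$. If $X$ is Gaussian, then*

$$\mathbb E\,h_{\lfloor r/2\rfloor}(X)\le\mathbb E\,h_r(X)+41\theta .$$

**Proof.** For each $1\le l\le r$, take a $\theta$-net of the $l$-column members of $\mathcal V$ and a $\theta$-net of the $m\times l$ frames. By (G4) and Assumption 4.1, the number of resulting triples $(f,V,B)$ is at most

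$$|\mathcal L|\,r\,(3/\theta)^{2rD}\le e^{r\lambda/4}.$$

For each triple, apply Lemma 4.1 to the function $f[V,\cdot\,]$ and the Gaussian matrix $XB$. By (3), except with probability $e^{-r\lambda/2}$, some frame $R$ with at most $\lfloor r/2\rfloor$ columns satisfies

$$f[VR,XBR]\le f[V,XB]+20\theta .$$

With probability at least $3/4-e^{-\lambda/4}\ge1/2$, this holds for all the triples and also $\|X\|\le8$. On that event, replacing arbitrary $V$ and $B$ by net points changes $f[V,XB]$ by at most $2\theta\|X\|+2\theta\,\mathbb E\|G\|\le20\theta$. Since $\mathcal V$ is hereditary, $h_{\lfloor r/2\rfloor}-h_r$ has a median at most $40\theta$. Its standard deviation is at most $2/\sqrt n\le\theta$, which proves the claim. □

**Theorem 4.3** *Let Assumption 4.1 hold, and set $\eta=82\,\theta\,(1+\log_2D)$. Let $X$ and $G$ be Gaussian matrices with $m\le D$ and $m'\le D$ columns, and let $f$ be 1-Lipschitz on $\mathbb R^{n\times m'}$. Then*

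$$\mathbb E\,\sup_{V,B}\big|f[V,XB]-\mathbb Ef(G)\big|\le\eta,$$

*where $V$ and $B$ range over all frames with $m'$ and $m$ rows, respectively, and equally many columns.*

**Proof.** Take $\mathcal L=\{f\}$, and let $\mathcal V$ consist of all frames. Then $h_0=\mathbb Ef(G)$ and $h_D\le h_0$. At most $1+\log_2D$ applications of Lemma 4.2 give $\mathbb E(h_0-h_D)\le\eta/2$. Repeat the argument for $-f$ and add the two bounds. □

Taking $m=m'=D$ and $V=I$ shows that $f$ is nearly constant on the entire orbit $\{XB: B\text{ orthogonal}\}$. Milman's net argument for Dvoretzky's theorem [14], applied directly, gives this only for $D$ up to about $\sqrt n$. Here $D$ may be as large as $n/\operatorname{polylog}(n)$, which is what allows us to reach nearly quadratic storage.

## 5 Ensuring the stagnation of the residuals

We now bound $\rho_{0,2^d}$ by repeated doubling. To each block of evaluations we attach a *certificate*. It consists of a final state and the values of $U$ on at most $k$ new directions, such that a typical $U$ with these values can drive the method to that state with small errors. Two consecutive certificates use $2k$ directions, and Lemma 4.2 reduces this number to $k$. Replacing large certificates by small ones goes back to Razborov's approximation method [19], and the doubling schedule is the merge-and-reduce scheme of [2].

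Fix a method with $M$ bits and an integer $d\ge1$. Set

$$k=\lceil4M/\lambda\rceil,\qquad\nu=(d+2)k,\qquad D=L\nu. \tag{19}$$

A *position of size $p$* is a pair of frames $P\in\mathbb R^{D\times p}$ and $Z\in\mathbb R^{n\times p}$, with first columns $e$ and $b$, such that the range of $P$ is safe. It represents the condition $UP=Z$.

Let $\mathcal V_P$ be the set of $V$ for which $(P,V)$ is a frame with safe range. By Lemma 3.1(i), this set is hereditary. If $f$ is 1-Lipschitz, then so is $f^{P,Z}(U)=f(ZP^T+U(I-PP^T))$, and

$$f^{P,Z}[V,X]=f[(P,V),(Z,X)]\quad\text{for }V\in\mathcal V_P. \tag{20}$$

Given a time $s$, a level $j$, a state $\sigma$ and a position $(P,Z)$, define for $X\in\mathbb R^{n\times k}$

$$\Phi(X)=\inf\ \rho_{s,s+2^j}(\sigma,\sigma';\cdot\,)\big[(P,V),(Z,XB)\big]. \tag{21}$$

The infimum is over $\sigma'\in\Sigma$, $V\in\mathcal V_P$ with $l\le k$ columns, and $k\times l$ frames $B$. The function $\Phi$ is 1-Lipschitz.

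The matrices averaged in (21) are close to frames. Indeed, fix $X$, $V$ and $B$, and complete $(P,V)$ to an orthogonal matrix $(P,V,W)$. The random matrix in question is

$$U=ZP^T+XBV^T+GWW^T. \tag{22}$$

Apply (G2) first to $X$ and $Z$, and then to $GW$ and $(Z,\bar XB)$. This gives a frame $\bar U$ with

$$\bar U(P,V)=(Z,\bar XB),\qquad\mathbb E_G\|U-\bar U\|\le\|X-\bar X\|+O(\theta). \tag{23}$$

**Lemma 5.1** *Let (19) and Assumption 4.1 hold, and let $\eta$ be as in Theorem 4.3. There is an absolute constant $C_1$ such that, for every $j\ge0$, time $s$, state $\sigma$ and position of size $p\le\nu-(j+1)k$,*

$$\mathbb E\,\Phi(X)\le\epsilon_j:=\frac\pi{4L}+C_1(j+1)\eta,$$

*where $X$ is an $n\times k$ Gaussian matrix.*

**Proof.** We use induction on $j$.

*One evaluation.* Let $j=0$, $x=\chi_s(\sigma)$ and $c=PZ^Tx$. Then $\|c\|\le\|x\|$ and $e^Tc=b^Tx$. Take $c'$ from Lemma 3.1(ii). Let $V$, with $l\le1$ columns, complete $P$ to an orthonormal basis of $\operatorname{range}(P)+\operatorname{span}(c')$. Let $B$ consist of the first $l$ columns of $I_k$. With $\bar U$ as in (23), put

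$$y=x+\bar U(c'-c),\qquad\sigma'=\psi_s(\sigma,y-b).$$

Since $c'-c$ lies in the range of $(P,V)$, both $y$ and $\sigma'$ depend on $X$ only, and not on $G$. Since $\bar Ue=b$, we have $b^Ty=b^Tx+e^T(c'-c)=0$. Moreover,

$$A_{\bar U}x-y=\bar U\big((Q-I)(\bar U^Tx-c)+Qc-c'\big).$$

The matrices $V$, $B$ and $W$ are nonrandom, so (22) gives $\mathbb E\|U^Tx-c\|^2\le(D/n)\|x\|^2$. Together with (23) and (G2), this yields $\mathbb E\|\bar U^Tx-c\|=O(\theta)\|x\|$. Therefore

$$\mathbb E\,\delta_s(\sigma,\sigma';\bar U)\le\pi/L+O(\theta).$$

Using (23) once more, we get $\mathbb E\,\Phi\le\pi/(4L)+O(\theta)\le\epsilon_0$.

*Joining two blocks.* Assume the claim at level $j$, and let $p\le\nu-(j+2)k$. Put $s'=s+2^j$ and $s''=s+2^{j+1}$. Let $X_1$ and $X_2$ be independent $n\times k$ Gaussian matrices. Define $h_r(X_1,X_2)$ by (18), with

$$\mathcal L=\{\rho_{s,s''}(\sigma,\sigma'';\cdot\,)^{P,Z}:\ \sigma''\in\Sigma\},\qquad\mathcal V=\mathcal V_P .$$

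We first bound $\mathbb E\,h_{2k}$.

Let $\Phi_1$ be the level-$j$ function (21) for $(s,\sigma,P,Z)$. Fix $X_1$, and choose $(\sigma',V_1,B_1)$ attaining $\Phi_1(X_1)$ to within $\theta$. Then

$$P_1=(P,V_1),\qquad Z_1=(Z,\bar X_1B_1)$$

is a position of size at most $\nu-(j+1)k$. The function $f_1=\rho_{s,s'}(\sigma,\sigma';\cdot\,)$ satisfies

$$f_1[P_1,Z_1]\le\Phi_1(X_1)+\theta+\|X_1-\bar X_1\|. \tag{24}$$

Let $\Phi_2$ be the level-$j$ function for $(s',\sigma',P_1,Z_1)$. Consider any triple $(\sigma'',V_2,B_2)$ allowed in the infimum defining $\Phi_2(X_2)$. Put $f_2=\rho_{s',s''}(\sigma',\sigma'';\cdot\,)$, and abbreviate

$$[\ast]=[(P_1,V_2),(Z_1,X_2B_2)].$$

The second certificate barely affects the first. Indeed, Theorem 4.3 applied to $f_1^{P_1,Z_1}$ gives

$$f_1[\ast]\le f_1[P_1,Z_1]+\Delta(X_2),\qquad\mathbb E_{X_2}\Delta\le\eta, \tag{25}$$

where $\Delta\ge0$ does not depend on the triple. By (10) and the variance bound in (G1),

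$$\rho_{s,s''}(\sigma,\sigma'';\cdot\,)[\ast]\le\max\{f_1[\ast],f_2[\ast]\}+2/\sqrt n .$$

Replacing $\bar X_1$ by $X_1$ changes the left side by at most $\|X_1-\bar X_1\|$. It then becomes one of the terms in the infimum defining $h_{2k}$, with $V=(V_1,V_2)$ and $B=\operatorname{diag}(B_1,B_2)$. Taking the infimum over the triple and using (24) and (25), we obtain

$$h_{2k}(X_1,X_2)\le\max\{\Phi_1(X_1),\Phi_2(X_2)\}+\Delta(X_2)+2\|X_1-\bar X_1\|+O(\theta).$$

By the induction hypothesis and (G1), the positive part of $\Phi_i(X_i)-\epsilon_j$ has mean at most $n^{-1/2}$, for $i=1,2$. Integrating first over $X_2$ and then over $X_1$ gives

$$\mathbb E\,h_{2k}\le\epsilon_j+\eta+O(\theta). \tag{26}$$

*Shortening the certificate.* This is the only step that uses the storage bound. By (19), $\log|\mathcal L|\le M\le2k\lambda/8$. Lemma 4.2 with $r=2k$ therefore gives

$$\mathbb E\,h_k\le\mathbb E\,h_{2k}+41\theta. \tag{27}$$

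Let $\Phi$ be the level-$(j+1)$ function for $(s,\sigma,P,Z)$. Every $2k\times l$ frame with $l\le k$ is the product of a $2k\times k$ frame and a $k\times l$ frame. By (20), it follows that

$$h_k(X_1,X_2)=\inf_R\Phi\big((X_1,X_2)R\big),$$

where $R$ ranges over the $2k\times k$ frames. Theorem 4.3, applied to $\Phi$ with $V=I_k$, shows that $\mathbb E\,\Phi\le\mathbb E\,h_k+\eta$. Combining this with (26) and (27), we get $\mathbb E\,\Phi\le\epsilon_j+2\eta+O(\theta)$. This is at most $\epsilon_{j+1}$ if $C_1$ is a sufficiently large absolute constant. □

We can now prove the main result.

**Theorem 5.2** *There is an absolute constant $c>0$ with the following property. Let $q\in(0,1)$ and $M\ge n\ge2$, and suppose that*

$$d=\left\lfloor\frac{c\,q}{\log n}\Big(\frac{n^2}M\Big)^{1/9}\right\rfloor\ge1 .$$

*Let $b$ be a unit vector and let $L=\lceil4\pi/q\rceil$. For every deterministic method with $M$ bits, there are an orthogonal matrix $A$ with $A^L=I$ and responses $r_t$ such that, for all $t<2^d$,*

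$$\|r_t-(Ax_t-b)\|\le\frac q{\sqrt3}\|Ax_t-b\|,\qquad\|Ax_t-b\|\ge\sqrt{1-q^2/4},\qquad\|r_t\|\ge1 .$$

*In particular, these responses satisfy (4) with $x^*=A^Tb$, and none of the first $2^d$ points lies within $1/2$ of $x^*$.*

**Proof.** Put $\theta=c_1q/(d\log n)$, where $c_1$ is a small absolute constant. Define $k$, $\nu$ and $D$ by (19).

We first verify Assumption 4.1, taking $c$ sufficiently small in terms of $c_1$. We have $\theta\le1/2$. If $c\le c_1$, then $1/\theta\le n^{1/9}$, and so $\log(3/\theta)\le2\log n$. Since $M\ge\lambda$,

$$D\le\frac{14}q\cdot3d\cdot\frac{5M}\lambda=\frac{210\,dM}{q\lambda}.$$

Consequently,

$$\frac{24D\log(3/\theta)}\lambda\le\frac{10080\,dM\log n}{q\,\theta^8n^2}=\frac{10080}{c_1^8}\Big(\frac{d\log n}q\Big)^9\frac M{n^2}\le\frac{10080\,c^9}{c_1^8}\le1 .$$

In particular $D\le n$, so the construction of Section 3 applies.

Use Lemma 5.1 with $j=d$, $s=0$, the initial state $\sigma_0$ and the position $(e,b)$. By (G2), some $X$ satisfies $\Phi(X)+\|X-\bar X\|\le\epsilon_d+O(\theta)$. Choose $(\sigma',V,B)$ attaining $\Phi(X)$ to within $\theta$. By (23), some frame $\bar U$ then satisfies

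$$\rho_{0,2^d}(\sigma_0,\sigma';\bar U)\le\epsilon_d+O(\theta)\le\frac\pi{4L}+O(d\,\theta\log n)\le\frac q{16}+O(c_1q).$$

The last quantity is less than $q/8$ when $c_1$ is small enough. Lemma 3.2 completes the proof, with $A=A_{\bar U}$. □

For fixed $q$ and $M\le n^{2-\delta}$, $0<\delta\le1$, the theorem gives $\exp(n^{\delta/9-o(1)})$ evaluations. Even errors as small as $q=n^{-\delta/18}$ force $\exp(n^{\delta/18-o(1)})$ evaluations. The theorem also locates the storage threshold.

**Corollary 5.3** *Fix $q\in(0,1/2]$ and $p>1$. Let $M^*(n)$ be the least storage of a deterministic method that finds $x$ with $\|x-x^*\|\le1/2$ within $n^p$ evaluations, whenever Assumption 2.1 holds. There are positive constants $c'$ and $C'$, depending only on $q$ and $p$, such that for all large $n$*

$$\frac{c'\,n^2}{\log^{18}n}\le M^*(n)\le C'n^2\log n .$$

**Proof.** The upper bound is Proposition 2.1. For the lower bound, apply Theorem 5.2 with $M=\max\{M^*(n),n\}$. Either $d=0$ or $2^d\le n^p$. In both cases $(n^2/M)^{1/9}=O(p\log^2n/q)$. For large $n$ this excludes $M=n$, and the bound follows. □

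The errors can often be absorbed into the mapping itself.

**Corollary 5.4** *In the setting of Theorem 5.2, suppose that the first $2^d$ points of the method are distinct, whatever responses it receives. Then there is a mapping $F\in C^\infty(\mathbb R^n,\mathbb R^n)$ satisfying (5), with unique zero $x^*$, on which the method run with exact evaluations has*

$$\|F(x_t)\|\ge\|F(0)\|=1\quad\text{for all }t<2^d.$$

**Proof.** Let $e_t=r_t-(Ax_t-b)$ be the errors in Theorem 5.2. Note that $e_t=0$ if $x_t=0$, by (9). For each $t$ with $e_t\ne0$, choose a smooth function $\phi_t$ with values in $[0,1]$, equal to 1 at $x_t$, and supported in a small ball about $x_t$.

The balls can be taken disjoint and can avoid the origin and the other points $x_i$. Since $\|e_t\|\le(q/\sqrt3)\|x_t-x^*\|$, we can also arrange that $\|e_t\|\le q\|x-x^*\|$ on the $t$-th ball. The mapping

$$F(x)=Ax-b+\sum_t\phi_t(x)e_t$$

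then satisfies (5), $F(0)=-b$ and $F(x_t)=r_t$. Uniqueness of the zero follows from (5) and $q<1$. □

The systems (6) become easy if any one of three restrictions is lifted.

- With full storage and $q\le1/2$, Proposition 2.1 applies.
- With exact affine residuals and exact arithmetic, $x^*=A^{L-1}b$ is obtained from $L-1$ evaluations and one working vector.
- With products by $A^T$, also of relative accuracy $q\le1/3$, the step $x\leftarrow x-A^Tr$ contracts the error by the factor $2q+q^2<1$.

## 6 Conclusion

Under worst-case relative errors of fixed size at most $1/2$, a deterministic derivative-free method that halves the residual of every orthogonal system in polynomially many evaluations needs the storage of a full matrix, up to logarithmic factors. With $n^{2-\delta}$ bits, its worst-case cost is exponential in a power of $n$. No choice of steplength, linesearch, restart rule or compressed secant update avoids this. Additional structure, such as the definiteness assumed in [15], is thus needed for polynomial guarantees on deterministic matrix-free methods in this model.

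Three questions remain open.

- The errors in Theorem 5.2 are constructed from the whole method. The theorem therefore covers fixed pseudorandom sequences, but not random choices hidden from the source of the errors.
- For exact evaluations of a fixed mapping, Corollary 5.4 requires distinct points and gives no bound on the derivatives of $F$. We do not know whether these restrictions can be removed.
- The exponent $1/9$ comes from the proof, and we have no matching upper bound on the number of evaluations.
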